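# Simulated Annealing as a Scaling Limit of Substochastic Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Substochastic Monte Carlo (SSMC) is a population algorithm that was designed to compete with quantum annealing better than simulated annealing does. We determine how it behaves on large problems. The objective is any nondegenerate sum of bounded local terms of bounded degree on $n$ bits, such as bounded-occurrence Max-$k$-SAT or a lattice spin glass. The run lasts any fixed number of sweeps, and the number of walkers satisfies $N\to\infty$ and $\ln N=o(n)$.

We show that when the selection strength is of order $n/\ln N$, SSMC converges to single-flip simulated annealing at an explicit temperature. This holds for continuous schedules, as long as that temperature stays bounded away from zero. Every walker has the local statistics of the annealer, and with high probability no surviving lineage does anything that is exponentially unlikely for the annealer. Conversely, every continuous schedule of positive finite temperatures arises in this way. Weaker selection gives infinite temperature. In these regimes SSMC stays a macroscopic distance from the ground state that it is meant to follow, and it is at most half-optimal for independent sets in random regular graphs of large degree.

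## 1 Introduction

Jarret, Jordan and Lackey introduced SSMC as a classical competitor to quantum annealing [1, 2]. Its walkers diffuse on a search graph, die at a rate set by the objective, and reappear at the sites of other walkers. An infinite population follows the imaginary-time evolution of the annealing Hamiltonian, so one expects the algorithm to behave more like quantum annealing than like simulated annealing (SA). Jarret and Lackey [1] related SSMC to "Go-with-the-Winners" [3], proved speedups on particular trees, and showed that it can perform gradient descent. They left its behavior on rugged landscapes for future work.

It is known that a finite population can lose the ground state. This has been shown on constructed instances [2, 4], and the bias of diffusion Monte Carlo grows quickly with system size [5, 6]. We ask which algorithm the population runs instead. For nondegenerate local objectives of bounded degree, a bounded number of sweeps, and $1\ll\ln N\ll n$, we prove the following.

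1. At selection strength of order $n/\ln N$, SSMC with a continuous schedule converges to SA at an explicit temperature, as long as that temperature stays bounded away from zero.
2. Every continuous SA schedule of positive finite temperatures is such a limit.
3. At selection strength $o(n/\ln N)$, the limit is the unbiased random walk.
4. In regime 1, SSMC obeys the known barrier for local algorithms on independent sets, even with $e^{n^{0.99}}$ walkers.

The closest earlier ideas come from population genetics. Nonrigorous traveling-wave theory [7, 8, 9] predicts the speed at which a large asexual population adapts. When the objective is the Hamming weight, our temperature formula is, to leading order, equation (17) of Rouzine, Brunet and Wilke [8]. The same theory predicts that successful mutations are exponentially biased [9, 10]. A Gibbs law is also known when mutations are so rare that the population sits at one point [11].

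The rigorous analyses [12, 13, 14] treat models in which every individual has the same supply of mutations. On a rugged landscape that supply depends on the walker and changes as it moves. Selection could therefore favor walkers with better prospects, and much of our work goes into excluding this. In the other order of limits, with a fixed space and $N\to\infty$, the surviving lineage converges to the walk conditioned on survival [15]. Our way of counting walkers along paths follows the branching-process literature, in particular [16].

In Section 2 we define SSMC, and in Section 3 we define SA and state the main theorem. Section 4 analyzes the population over short windows, and Section 5 joins the windows. Section 6 gives consequences, and Section 7 describes what remains open.

## 2 Substochastic Monte Carlo

Call a function on $\{0,1\}^n$ *local* if, for a constant $d$ independent of $n$, it is a sum of terms of absolute value at most $d$, each term depends on at most $d$ bits, and each bit appears in at most $d$ terms. Let $W$ be a local objective. Write $x^i$ for $x$ with bit $i$ flipped, and define the *gain*
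$$\delta_i(x)=W(x)-W(x^i),\qquad |\delta_i|\le D:=2d^2 .$$
We call $W$ *nondegenerate* if $\frac1n\sum_i\mathbb E\,\delta_i(x)^2\ge c_0$ for uniform $x$ and a constant $c_0>0$.

Let $L$ be the Laplacian of the hypercube. A change of time turns any schedule $a(t)L+b(t)W$ with $a>0$ into
$$H(t)=L+\sigma(t)W,\qquad 0\le t\le T .$$
Thus $T$ is the number of sweeps and $\sigma\ge0$ is the *selection strength*, which we take piecewise continuous. As in [1, Section 4], energies are measured from the best current walker.

**Algorithm 1 (SSMC).** Place walkers $\xi_1,\dots,\xi_N$ independently and uniformly. Flip each bit of each walker at rate $1$. Kill walker $j$ at rate
$$\kappa_j=\sigma(t)\Big(W(\xi_j)-\min_kW(\xi_k)\Big),$$
and move it at once to the site of a uniformly chosen walker.

Forbidding a walker to choose itself amounts to multiplying $\sigma$ by $N/(N-1)$, which affects none of our results. A relocated walker inherits the history of the walker it joins. This history $X^j$, the *lineage* of walker $j$, is a path on the hypercube. We write $\ell=\ln N$, and $\overline W,\bar\kappa$ for population averages.

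Let $\phi=(\phi_i(t,x))$ be bounded, and let $Q^\phi$ be the law of a single walk in which bit $i$ flips at rate $e^{\phi_i}$. Give a lineage $X$ on $[s,t]$ the weight
$$w^\phi(X)=\exp\Big(\sum_{\text{flips}}\phi_i-\int_s^t\sum_i(e^{\phi_i}-1)+\int_s^t\sigma\,(W(X)-\overline W)\Big).\tag{1}$$
Each flip contributes the value of $\phi_i$ just before it. The first two terms are the log-likelihood ratio of $Q^\phi$ against the free walk. The last term is at least $-\int\bar\kappa$. We need the following form of the standard many-to-one identity.

**Lemma 1.** *Let $A$ be a set of walkers chosen at time $s$, and let $\mathcal A$ be a set of paths. Then*
$$Z(t)=\sum_{j\text{ descended from }A}w^\phi(X^j)\;Q^\phi(\mathcal A\mid X^j\text{ up to time }t)$$
*is a martingale.*

*Proof.* Call the summands $v_j$, with $v_j=0$ for the other walkers. The likelihood ratio times the conditional probability is a martingale for the free walk, so it contributes no drift. The last term of (1) contributes $\sum_jv_j(\kappa_j-\bar\kappa)$. Relocations contribute
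$$\sum_{j,k}\frac{\kappa_j}{N}(v_k-v_j)=\sum_jv_j(\bar\kappa-\kappa_j),$$
and the two cancel. For fixed $n$ all rates are bounded, which gives integrability. ∎

Taking $\mathcal A$ to be all paths, the maximal inequality shows that with probability at least $1-N^{-q}$,
$$\sum_{j\text{ descended from }A}w^\phi(X^j)\le|A|\,N^{q}\qquad\text{for all }t\ge s.\tag{2}$$

The next lemma bounds the total amount of selection.

**Lemma 2.** *Let $\eta>0$ and $K=\ln\sum_je^{-\eta W(\xi_j)}$. From any configuration at time $s$, with probability at least $1-e^{-q}$,*
$$\frac12\int_s^t\bar\kappa\le K(t)-K(s)+\frac{2\ell}{\eta}\int_s^t\sigma+n(e^{\eta D}-1)(t-s)+q .$$

*Proof.* Put $p_j=e^{-\eta W(\xi_j)-K}$. A flip of walker $j$ multiplies $e^{-K}$ by at most $1+p_j(e^{\eta D}-1)$. If $\kappa_j>0$ then $p_j\le\frac12$, and moving $j$ to $k$ multiplies $e^{-K}$ by
$$(1+p_k-p_j)^{-1}\le1+2p_j-p_k/2 .$$
Also $\sum_j\kappa_jp_j\le\frac\sigma\eta\sum_jp_j\ln(1/p_j)\le\sigma\ell/\eta$. Hence the drift of $e^{-K}$ is at most
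$$e^{-K}\big(n(e^{\eta D}-1)+2\sigma\ell/\eta-\bar\kappa/2\big).$$
Apply Markov's inequality to the resulting supermartingale. ∎

## 3 Simulated annealing

**Algorithm 2 (SA).** Start one walker $X$ uniformly, and flip bit $i$ at rate $e^{\theta(t)\delta_i(X_t)}$.

These rates are reversible for the Gibbs measure at inverse temperature $\beta=2\theta$. We write $Q=Q^{\theta\delta}$ for the law of this process.

The *type* $\mu_x$ of a configuration is the empirical distribution of $\delta_1(x),\dots,\delta_n(x)$. We compare types in the Wasserstein-1 distance, so one flip changes a type by $O(1/n)$. For a probability measure $\mu$ on $[-D,D]$, set
$$\Lambda_\mu(u)=\int(e^{u\delta}-1)\,d\mu(\delta),\qquad G_\mu(\theta)=\frac12\int_0^\theta u^2\Lambda_\mu''(u)\,du .$$
Let $\bar\mu_t=\mathbb E_Q\,\mu_{X_t}$.

**Theorem 3.** *Let $W$ be local and nondegenerate, let $T$ be fixed, and let $N\to\infty$ with $\ln N=o(n)$. Let $\theta=\theta_n$ be an equicontinuous sequence of schedules with values in a fixed interval $[\theta_-,\theta_+]\subset(0,\infty)$. Suppose that, uniformly in $t\le T$,*
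$$\frac{\sigma(t)\ln N}{n}=G_{\bar\mu_t}(\theta(t))+o(1).\tag{3}$$
*Then the following hold.*

*(a) For every local function $g$, in probability,*
$$\frac1n\,\sup_{t\le T}\,\max_{j\le N}\big|g(\xi_j(t))-\mathbb E_Q\,g(X_t)\big|\longrightarrow0 .$$

*(b) There are $\varepsilon_n\to0$ such that, for every set $\mathcal A$ of paths on $[0,T]$,*
$$\Pr\{X^j\in\mathcal A\text{ for some }j\}\le e^{\varepsilon_nn}\,Q(\mathcal A)+\varepsilon_n .$$

Taking $g=W$, the best energy ever seen by any walker is within $o(n)$ of the best mean energy along one run of SA. For small $\theta$, equation (3) reads
$$\beta\approx\Big(\frac{48\,\sigma\ln N}{n\int\delta^2\,d\bar\mu_t}\Big)^{1/3}.$$
Sections 4 and 5 prove the theorem. Weaker selection can be treated immediately.

**Proposition 4.** *Let $W$ be local and $T$ fixed. If $\ell=o(n)$ and $\ell\int_0^T\sigma=o(n)$, then (a) and (b) hold with $\theta\equiv0$.*

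*Proof.* In Lemma 2 we have $K(T)-K(0)\le\eta Dn$. Since $\eta$ is arbitrary, $\int_0^T\bar\kappa=o(n)$ in probability. So all weights $w^0$ remain at least $e^{-o(n)}$. The martingale of Lemma 1 has mean $NQ(\mathcal A)$, which gives (b).

For (a), let $\mathcal A$ be the event that $|g(X_t)-\mathbb E g|>\zeta n$ at some time. McDiarmid's inequality on a fine time grid, with a Poisson bound on the flips between grid points, shows that $Q(\mathcal A)$ is exponentially small. If any walker ever deviates this much, then $Z\ge e^{-o(n)}$ at that moment. By the maximal inequality this has probability $o(1)$. ∎

From now on we assume the hypotheses of Theorem 3. The constants $c,C>0$ depend only on $d,c_0,T,\theta_\pm$, and on the locality constant of $g$ where $g$ appears. The following routine facts are proved in Appendix A.

**Lemma 5.** *(i) The measure $\bar\mu_t$ gives mass at least $c$ to each of $[c,D]$ and $[-D,-c]$, and it is $C$-Lipschitz in $t$.*

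*(ii) Let $g$ be local, let $f(t,x)=\mathbb E_Q[g(X_{t_1})\mid X_t=x]$ for $t\le t_1\le T$, and put $h_i(t,x)=f(t,x^i)-f(t,x)$. After dividing $h$ by a constant $C$,*
$$|h_i|\le1,\qquad|\partial_th_i|\le1,\qquad\sum_i|h_i(t,x^k)-h_i(t,x)|\le1\quad\text{for all }k.\tag{4}$$

In particular, $\gamma_n:=\sigma\ell/n$ lies in $[c,C]$ for large $n$.

## 4 Short windows

In time $\ell/n$ a walker makes about $\ell$ flips. This is long enough for selection to act, and too short for types to change. The goal of this section is the following estimate.

**Proposition 6.** *There are constants $\varepsilon_0,C>0$ with the following property. Fix $\varepsilon\in(0,\varepsilon_0]$ and an integer $\tau\ge C$. Consider a window $[t_0,t_0+\tau\ell/n]\subset[\ell/n,T]$ and any $h$ satisfying (4). Condition on a configuration at time $t_0-\ell/n$ in which all types are within $\varepsilon$ of $\bar\mu_{t_0-\ell/n}$. Then with probability $1-o(1)$, uniformly in these choices, every lineage present at the end of the window satisfies, over the window,*
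$$\Big|\sum_{\mathrm{flips}}h_i-\int\sum_ie^{\theta\delta_i}h_i\,dt\Big|\le C\ell\tau\,(\varepsilon+\tau^{-1/2}),\tag{5}$$
$$\ln w^{\theta\delta}\ge-C\ell\tau\,(\varepsilon+\tau^{-1})^{1/4}.\tag{6}$$

It is essential that (5) is linear in $\varepsilon$. This is what will keep differences between walkers from being amplified over many windows.

For the rest of the section, $r,s,t$ denote *rescaled* times, measured from $t_0$ in units of $\ell/n$. The window is then $[0,\tau]$. The *height* of a walker is $y=(W_0-W)/\ell$, where $W_0$ is the best energy at the start of the window. Let $m_n(r)$ be the mean height. For a tilt $\phi_i=\vartheta(r)\delta_i$, formula (1) becomes
$$\ell^{-1}\ln w=\int\vartheta\,dy-\int\Lambda_{\mu_X}(\vartheta)\,dr-\int\gamma_n\,(y-m_n)\,dr.\tag{7}$$
We write $I_\mu(q)=\sup_u\,(uq-\Lambda_\mu(u))\ge0$.

### 4.1 Rough bounds

For a rescaled unit interval, let $\ell B$ be the integral of $\bar\kappa$ over the corresponding real time. Let $\ell M$ be the largest number of flips made in the interval by any lineage, including lineages that die in it.

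**Lemma 7.** *From any starting configuration, $\Pr\{B+M>C+q\}\le2N^{-cq}$. Moreover, there is a constant $R$ such that the following hold with probability $1-o(1)$.*

*(i) At all times in $[0,\tau]$, any two heights differ by at most $R$.*

*(ii) For a fixed $\lambda>0$ and a fixed interval of length $\Delta\le1$, no lineage makes more than $\ell(e^\lambda\Delta+C)/\lambda$ flips in that interval.*

*(iii) The function $m_n(r)+Dr$ is uniformly within $o(1)$ of a nondecreasing function on $[0,\tau]$.*

*Proof.* Inequality (2) with $\phi\equiv\lambda$ gives $\lambda M\le e^\lambda+B+1+q$. In Lemma 2 with $\eta=1$, the increment of $K$ is at most $\ell+DM\ell$, so $B\le2DM+C+2q$. Each bound fails with probability at most $N^{-q}$. Choosing $\lambda=4D$ and combining them proves the tail estimate. The same use of (2) on a shorter interval proves (ii).

For (i), let $k\in[0,\tau)$ be an integer. With high probability $B,M\le C$ on both halves of $[k-1,k+1]$, and all weights $w^0$ started at $k-1$ stay below $N^2$. Suppose two heights differ by $R'$ at some time in $[k,k+1]$. The two lineages then differed by at least $R'-C$ throughout $[k-1,k]$. The lower one has $\ell^{-1}\ln w^0\ge c(R'-C)-C$, which bounds $R'$.

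For (iii), flips give $m_n$ a drift of at least $-D$. Relocations give it a drift proportional to the variance of the heights, which is nonnegative. While (i) holds, the martingale part has quadratic variation $O(\tau\ell/N)=o(1)$. ∎

Consequently, with high probability, the height of each lineage has variation at most $C$ per unit time, and all heights satisfy $|y(r)|\le C(1+r)$. The type of a lineage changes by $O(\tau\ell/n)=o(1)$. Death rates are at most $C\ell$ per unit of rescaled time.

### 4.2 Growing families

We first show that a lineage that stays above the mean has many relatives of its own type.

**Lemma 8.** *Fix $s,b$, numbers $\Delta,\zeta>0$, and a set $\mathcal U$ of types. Call a walker eligible if its height is at least $b$ and its type is in $\mathcal U$. Consider the event that, throughout $[s,s+\Delta]$, an eligible walker exists, $m_n\le b-2\zeta$, Lemma 7(i) holds, and no lineage's height oscillates by more than $\zeta$.*

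*On this event, except with probability $o(1)$, at least $N^{c_\zeta\Delta}$ walkers at time $s+\Delta$ descend from walkers that were eligible during the interval. The constant $c_\zeta>0$ does not depend on $s$ or $\mathcal U$.*

*Proof.* Mark one eligible walker and let marks be inherited. Whenever no marked walker remains, mark another eligible one. Stop when one of the stated conditions fails.

Until then, marked walkers are at least $\zeta$ above the mean. Their number $S\ge1$ moves up and down at rates $\lambda_\pm$ with
$$\lambda_+-\lambda_-=\gamma_n\ell\sum_{j\text{ marked}}(y_j-m_n)\ge c\zeta\ell S,\qquad\lambda_-\le C\ell S .$$
Let $V=1/(S+S_0)$. Adding a mark only lowers $V$, so its drift is at most
$$V\Big(-\frac{\lambda_+-\lambda_-}{S+S_0+1}+\frac{2\lambda_-}{(S+S_0)^2-1}\Big)\le-c'\ell V ,$$
provided $S_0$ is a large constant depending on $\zeta$. The expectation of $V(s+\Delta)$ on the event is therefore at most $N^{-c'\Delta}$. Markov's inequality gives the claim with $c_\zeta=c'/3$. ∎

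Next, a large family grows as its expectation predicts, unless that expectation passes through a bottleneck. Since it cannot exceed $N$ members, this constrains $m_n$.

**Lemma 9.** *Fix $a,b$, a number $\eta>0$, a type $\mu$, and a step function $\vartheta$ on $[s,t]$. Put*
$$z(r)=b+\int_s^r\Lambda_\mu'(\vartheta),\qquad J_n(r)=\int_s^r\big[\gamma_n(z-m_n)-I_\mu(z')\big].$$
*Let $A$ be the set of walkers at time $s$ with height at least $b$ and type within $\eta$ of $\mu$. There is a constant $C_1$, which may also depend on $\tau$ and $\sup|\vartheta|$, such that the following event has probability $o(1)$: Lemma 7(i) holds, and*
$$|A|\ge N^a,\qquad a+J_n(r)\ge C_1\eta\ \text{ for all }r\in[s,t],\qquad a+J_n(t)\ge1+C_1\eta .$$

*Proof.* Condition on the past at time $s$, assume $|A|\ge N^a$, and use the tilt $\vartheta\delta_i$. Call a lineage from $A$ *good* for as long as two conditions hold: its height increment is within $C_2\eta$ of $z(r)-b$, and its log-likelihood ratio is at most $\ell\,(\int_s^rI_\mu(z')+C_2\eta)$.

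Under the tilted law a walker makes $O(\ell)$ flips, so its type stays within $2\eta$ of $\mu$. Its height has drift $\Lambda'_{\mu_X}(\vartheta)$. Its log-likelihood ratio divided by $\ell$ has drift $\vartheta\Lambda'_{\mu_X}(\vartheta)-\Lambda_{\mu_X}(\vartheta)$. Both have martingale parts of variance $O(1/\ell)$. For suitable $C_2$, the tilted walker therefore stays good with probability $1-o(1)$. By (7), a good lineage has weight at most $N^{-J_n(r)+C_3\eta}$. Set $C_1=C_3+1$.

Let $Z_1$ be the total weight of the good lineages. Let $Z_2$ accumulate the weights of lineages at the moments when they cease to be good. The computation in Lemma 1 shows that $Z_1+Z_2$ is a martingale starting at $|A|$. The lemma itself gives $\mathbb EZ_1(t)=(1-o(1))|A|$. Hence $\mathbb EZ_2(t)=o(|A|)$.

Stop when Lemma 7(i) fails or $a+J_n(r)<C_1\eta$. Until then, good weights are at most $|A|N^{-\eta}$. The predictable quadratic variation of $Z_1+Z_2$ grows at rate
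$$O\Big(\ell\sum_{j\text{ good}}w_j^2\Big)=O\big(\ell\,|A|N^{-\eta}Z_1\big).$$
So the stopped martingale has variance $o(|A|^2)$. Except with probability $o(1)$, the event in the statement thus implies $Z_1(t)\ge|A|/2$. But there are only $N$ walkers, so it also implies
$$Z_1(t)\le N^{1-J_n(t)+C_3\eta}\le|A|N^{-\eta}.$$
These are incompatible for large $N$. ∎

### 4.3 The limiting window

We prove Proposition 6 by contradiction. Suppose that (5) or (6) fails with probability bounded below along a sequence of windows and starting configurations. Pass to a subsequence on which $\theta\to\bar\theta$ and $\gamma_n\to\gamma$ uniformly in the window, and $\bar\mu_{t_0}\to\bar\mu$. By (3), $\gamma=G_{\bar\mu}(\bar\theta)$.

Let $\mathcal M$ be the closed $\varepsilon$-ball of types around $\bar\mu$. If $\varepsilon_0$ is small, every $\mu\in\mathcal M$ gives mass at least $c$ to both $[c,D]$ and $[-D,-c]$. So $\Lambda_\mu'$ is an increasing bijection of $\mathbb R$, and $I_\mu$ is smooth, strictly convex and superlinear.

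Consider the conclusions of Lemmas 7–9. Consider also inequality (2) for tilts $\vartheta\delta_i+\lambda h_i$, where $\vartheta$ is a step function and $A$ is defined by a minimum height and a ball of types. Restrict all numerical data to be rational, and take types from a countable dense set. This gives countably many events, each of probability $1-o(1)$.

By a diagonal argument, choose for each $n$ an outcome on which (5) or (6) fails, in such a way that each of these events holds for all large $n$. The rest of the proof is deterministic.

By Lemma 7(iii) and Helly's theorem, after passing to a subsequence there is a bounded function $m$, with countably many discontinuities, such that $m_n(r_n)\to m(r)$ whenever $r_n\to r$ and $m$ is continuous at $r$.

A *limit lineage* on $[0,t]$ is a subsequential limit $(y,\mu)$ of the heights and types of lineages present at time $t$, with heights converging uniformly. By Lemma 7(ii) and the Arzelà–Ascoli theorem, every sequence of lineages has such a limit. The limits are continuous, have $\mu\in\mathcal M$, and form a compact set.

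For an absolutely continuous path $z$, define
$$J_\mu(z;s,t)=\int_s^t\big[\gamma(z-m)-I_\mu(z')\big]dr ,$$
and put $J_\mu=-\infty$ for other paths. This is the growth exponent of a family of type $\mu$ that follows $z$. It is concave in $z$, and integration by parts gives
$$J_\mu(z;s,t)=\gamma\int_s^t(z(s)-m)\,dr+\int_s^t\big[\gamma(t-r)z'-I_\mu(z')\big]dr.\tag{8}$$

Say that $(s,b,\mu)$ *carries exponent* $a$ if the following holds for every $\eta>0$. At some rational time within $\eta$ of $s$, and for infinitely many $n$, at least $N^{a-\eta}$ walkers have height at least $b-\eta$ and type within $\eta$ of $\mu$.

**Lemma 10.**

*(i) Every limit lineage has $J_\mu(y;s,t)\ge-1$ on every subinterval of its domain.*

*(ii) If $(s,z(s),\mu)$ carries exponent $a$, and $a+J_\mu(z;s,r)>0$ for all $r\in[s,t]$, then $a+J_\mu(z;s,t)\le1$.*

*(iii) If $(y,\mu)$ is a limit lineage and $z\le y$ on $[s,t]$, then $J_\mu(z;s,t)\le1$.*

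*(iv) For every $t\in(0,\tau]$ there is a limit lineage $(y,\mu)$ on $[0,t]$ such that $(s,y(s),\mu)$ carries exponent $1-J_\mu(y;s,t)$ for every $s\le t$.*

*Proof.* (i) For a step function $\vartheta$, the right side of (7) converges to
$$\int\vartheta\,dy-\int\Lambda_\mu(\vartheta)-\gamma\int(y-m).\tag{9}$$
The supremum of (9) over rational step functions is $-J_\mu(y;s,t)$. This is the usual fact that the supremum of $\sum\Delta r\,I_\mu(\Delta y/\Delta r)$ over partitions is $\int I_\mu(y')$ for absolutely continuous $y$, and infinite otherwise [17, Section 5.1]. For rational $s$, inequality (2) bounds (9) by $1$. Continuity gives all $s$.

(ii) Suppose not. Then, for some $\zeta>0$, we have $a+J_\mu(z;s,r)\ge\zeta$ throughout and $a+J_\mu(z;s,t)\ge1+\zeta$. Replace $z$ by a fine piecewise linear interpolation. By Jensen's inequality, both bounds persist with $\zeta/2$. Now $\vartheta=(\Lambda_\mu')^{-1}(z')$ is a step function, and its size fixes $C_1$. Take $\eta$ much smaller than $\zeta/C_1$ and perturb the data to rational values. Since $m_n\to m$ in $L^1$, the event excluded by Lemma 9 occurs for infinitely many $n$. This is a contradiction.

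(iii) Suppose $J_\mu(z;s,t)>1$. Lowering $z$ slightly, we may assume $z\le y-4\zeta$ for a rational $\zeta>0$. Put $U(r)=J_\mu(z;s,r)$. For each level in $(0,U(t)-1)$, consider the last time at which $U$ takes that value. These times are distinct, so one of them, $r_0$, is a continuity point of $m$.

We have $U(r)>U(r_0)$ for $r>r_0$, and $U'\le\gamma(z-m)$. Hence $z(r_0)\ge m(r_0)$, and so $y(r_0)\ge m(r_0)+4\zeta$. Choose a rational $b\in(y(r_0)-\zeta,\,y(r_0))$.

For a small rational $\Delta$, the conditions of Lemma 8 hold on $[s'-\Delta,s']$ along the subsequence that defines $y$. This is true for every rational $s'$ near $r_0$ and every open ball $\mathcal U$ containing $\mu$. The resulting walkers have height at least $b-\zeta\ge z(r_0)$. So $(r_0,z(r_0),\mu)$ carries the positive exponent $c_\zeta\Delta$. Part (ii) gives $U(t)-U(r_0)<1$, contrary to the choice of level.

(iv) By compactness, some limit lineage $(y,\mu)$ has the property that each of its neighborhoods contains a fixed positive fraction of the $N$ lineages for infinitely many $n$. Take a rational $s'<t$ near $s$, and a step function that nearly maximizes (9) on $[s',t]$. Lineages in a small neighborhood of $(y,\mu)$ then have weight at least $N^{-J_\mu(y;s,t)-\eta}$. Their ancestors lie in a set $A$ defined by a height just below $y(s')$ and a small ball containing $\mu$. Inequality (2) gives $|A|\ge N^{1-J_\mu(y;s,t)-3\eta}$ for infinitely many $n$. ∎

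### 4.4 The speed of a lineage

Keeping $N$ walkers alive forces the population to advance.

**Lemma 11.** *Every limit lineage on $[0,\tau]$ satisfies $y(t)\ge(\Lambda_{\bar\mu}'(\bar\theta)-C\varepsilon)\,t-C$.*

*Proof.* If $v=\Lambda'_\mu(\vartheta)$ with $\vartheta\ge0$, integration by parts gives
$$\sup_{u_0\ge0}\int_0^{u_0}u\,(v-\Lambda_\mu'(u))\,du=G_\mu(\vartheta).$$
For $\mu\in\mathcal M$ we have $|G_\mu(\bar\theta)-\gamma|\le C\varepsilon$, and $G_\mu'\ge c$ near $\bar\theta$. We can therefore take $v=\Lambda_{\bar\mu}'(\bar\theta)-C\varepsilon$ and some $\zeta\in(0,\frac12)$ such that
$$\Phi_\mu(u_0):=\frac1\gamma\int_0^{u_0}u\,(v-\Lambda_\mu'(u))\,du\le1-2\zeta\qquad(\mu\in\mathcal M,\ u_0\ge0).$$
Since $\Lambda'_\mu$ grows exponentially, there is $\tau_0\le C$ with $\Phi_\mu(\gamma\tau_0)\le-1$ for all $\mu\in\mathcal M$.

Let $t\in(\tau_0,\tau)$ be a continuity point of $m$. Take $(y,\mu)$ from Lemma 10(iv) and put $a(r)=1-J_\mu(y;r,t)$. Then $a$ is continuous, $a\le1$, and $a(t)=1$. Let $s$ be the smallest time in $[t-\tau_0,t]$ such that $a\ge\zeta$ on $[s,t]$.

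By (8), the unique maximizer of $J_\mu(\,\cdot\,;s,t)$ among paths starting at $y(s)$ is the path $\chi$ with $\chi'(r)=\Lambda_\mu'(\gamma(t-r))$. We claim that $y=\chi$. We have $a(s)+J_\mu(y;s,r)=a(r)\ge\zeta$. By concavity, Lemma 10(ii) therefore applies to $z=(1-\lambda)y+\lambda\chi$ for small $\lambda>0$. It gives $J_\mu(z;s,t)\le J_\mu(y;s,t)$. Concavity then yields $J_\mu(\chi;s,t)\le J_\mu(y;s,t)$, proving the claim.

Next apply Lemma 10(ii) at time $t$, with $a=1$, to a short line from $y(t)$ of slope $\Lambda_\mu'(0)$. This slope has $I_\mu=0$, so we obtain $y(t)\le m(t)$.

Along $\chi$, with $u=\gamma(t-r)$, we have $\gamma(y(t)-y(r))+I_\mu(y'(r))=u\Lambda_\mu'(u)$. Writing $\tilde m(r)=m(r)-vr$, it follows that
$$1-a(s)=J_\mu(y;s,t)\le\gamma\int_s^t\big(\tilde m(t)-\tilde m(r)\big)dr+\Phi_\mu(\gamma(t-s)).$$
Either $a(s)=\zeta$ or $s=t-\tau_0$. In both cases the first term on the right is at least $\zeta$. Thus, for almost every $t>\tau_0$,
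$$\tilde m(t)\ge\operatorname*{ess\,inf}_{[0,\tau]}\tilde m+\frac{\zeta}{\gamma\tau_0}.$$
The essential infimum over $[0,\tau]$ must therefore equal that over $[0,\tau_0]$, which is at least $-C$. Every height is within $R$ of the mean, and the lemma follows. ∎

Conversely, a lineage that advanced too quickly or too unevenly would leave more than $N$ descendants behind it. Write $\langle q\rangle=\min(q^2,|q|)$.

**Lemma 12.** *Let $(y,\mu)$ be a limit lineage on $[0,\tau]$, and put $p=\Lambda_\mu'(\bar\theta)$. Then*
$$\Big|\int_0^\tau(y'-p)\Big|+\int_0^\tau\langle y'-p\rangle\le C(\varepsilon\tau+1).$$

*Proof.* Put $\tau_1=2\bar\theta/\gamma\le C$. Define
$$\Pi(u,q)=\begin{cases}I_\mu(q)-uq+\Lambda_\mu(u)&\text{if }q>\Lambda_\mu'(u),\\0&\text{otherwise,}\end{cases}\qquad\Psi(q)=\int_0^{2\bar\theta}\Pi(u,q)\,du .$$
Both are nonnegative and convex in $q$.

For $t\in[\tau_1,\tau]$, let $z$ start from $y$ at time $t-\tau_1$ and have slope $\min\{y'(r),\Lambda_\mu'(\gamma(t-r))\}$. Then $z\le y$. By (8) and Lemma 10(iii),
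$$J_\mu(y;t-\tau_1,t)+\int_{t-\tau_1}^t\Pi\big(\gamma(t-r),y'(r)\big)\,dr=J_\mu(z;t-\tau_1,t)\le1 .$$
Integrate this over $t\in[\tau_1,\tau]$. The first term telescopes to $\int_0^{\tau_1}J_\mu(y;r,r+\tau-\tau_1)\,dr$, which is at least $-\tau_1$ by Lemma 10(i). Hence
$$\int_{\tau_1}^{\tau-\tau_1}\Psi(y')\,dr\le\gamma\tau.\tag{10}$$

For $q=\Lambda_\mu'(\vartheta)$ with $0\le\vartheta\le2\bar\theta$, we have $\Psi'(q)=\int_0^\vartheta(\vartheta-u)\,du=\vartheta^2/2$. So $\Psi(q)=G_\mu(\vartheta)$, and $\Psi''\ge c$ near $p$. By convexity, for all real $q$,
$$\Psi(q)\ge\gamma-C\varepsilon+\tfrac12\bar\theta^2(q-p)+c\,\langle q-p\rangle .$$
Inserting this in (10) gives
$$\tfrac12\bar\theta^2\int(y'-p)+c\int\langle y'-p\rangle\le C(\varepsilon\tau+1),$$
with both integrals over $[\tau_1,\tau-\tau_1]$. By Lemma 11 and $y(\tau_1)\le C$, the first integral is at least $-C(\varepsilon\tau+1)$. This bounds both integrals. The two end intervals contribute at most $C$, because $y$ has variation at most $C$ there. ∎

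### 4.5 Which bits are flipped

*Proof of Proposition 6.* Take lineages that violate (5) or (6), and pass to a subsequence along which they converge to $(y,\mu)$. We may also assume that $\ell^{-1}\sum_{\text{flips}}h_i\to\Sigma$, and that the empirical law of the pairs $(\delta_i,h_i)$ converges to some $\nu$. By (4), this law changes by $o(1)$ along the lineage.

Inequality (2) for the tilt $\vartheta\delta_i+\lambda h_i$ gives
$$\int\big[\vartheta y'-\Lambda_\mu(\vartheta)-\gamma(y-m)\big]dr+\lambda\Sigma-\iint e^{\vartheta\delta}(e^{\lambda h}-1)\,d\nu\,dr\le1.\tag{11}$$
By approximation, this holds for all real $\lambda$ and all bounded measurable $\vartheta$.

Let $u(q)=(\Lambda_\mu')^{-1}(q)$ and $\rho(q)=\int he^{u(q)\delta}d\nu$. Since $\mu$ has mass away from zero on both sides, $\int e^{u\delta}d\mu\le C\Lambda''_\mu(u)$ for every real $u$. Therefore
$$|\rho'(q)|=\frac{\big|\int h\,\delta\,e^{u(q)\delta}d\nu\big|}{\Lambda_\mu''(u(q))}\le C .$$
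The same calculation with $h=1$ gives $\int e^{u(q)\delta}d\mu\le C(1+|q|)$. Also $\rho''$ is bounded near $p$, so
$$|\rho(q)-\rho(p)-\rho'(p)(q-p)|\le C\langle q-p\rangle .$$
Lemma 12 now shows that $|\int\rho(y')-\tau\rho(p)|\le C(\varepsilon\tau+1)$.

Insert truncations of $\vartheta=u(y')$ in (11), and remove the truncation by monotone and dominated convergence. The first integral tends to $-J_\mu(y;0,\tau)$, which is at least $-1$ by Lemma 10(iii). For $|\lambda|\le1$ we obtain
$$\lambda\Big(\Sigma-\int\rho(y')\Big)\le2+C\lambda^2\tau .$$
Taking $\lambda=\pm\tau^{-1/2}$ yields $|\Sigma-\tau\rho(p)|\le C(\varepsilon\tau+\sqrt\tau)$. The integral in (5), divided by $\ell$, converges to $\tau\rho(p)$. So (5) holds in the limit.

For (6), put $\omega=\varepsilon+1/\tau$. Lemma 12 and the Cauchy–Schwarz inequality give $\int|y'-p|\le C\tau\sqrt\omega$. Split $[0,\tau]$ into $\lceil\tau\omega^{1/4}\rceil$ equal pieces. On each piece, apply Lemma 10(iii) to the highest line of slope $p$ lying below $y$. That line is within $\int_{\text{piece}}|y'-p|$ of $y$. Summing over pieces,
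$$\gamma\int_0^\tau(y-m)\le\tau I_\mu(p)+C\tau\omega^{1/4}.$$
By (7), Lemma 12, and the identity $I_\mu(p)=\bar\theta p-\Lambda_\mu(\bar\theta)$,
$$\lim\ell^{-1}\ln w^{\theta\delta}=\bar\theta\,(y(\tau)-y(0))-\tau\Lambda_\mu(\bar\theta)-\gamma\int_0^\tau(y-m)\ge-C\tau\omega^{1/4}.$$

The constants in these two limiting bounds do not depend on $\varepsilon$, $\tau$ or the chosen sequence. With a larger constant in (5) and (6), we have a contradiction. ∎

## 5 Convergence

*Proof of Theorem 3.* We return to real time. Define
$$\mathcal E(t)=\sup_{s\le t}\,\max_j\,\operatorname{dist}\big(\mu_{\xi_j(s)},\bar\mu_s\big).$$
Divide $[0,T]$ into intervals of length $\ell/n$, and let $Y_k$ be the value of $B+M$ on the $k$th interval. Lemma 7 gives $\mathbb EY_k^2\le C$ and $\mathbb E(Y_k-C)^+=o(1)$. Hence, with high probability,
$$\text{every lineage makes at most }Cn(t'-t)+o(n)\text{ flips in every interval }[t,t'].\tag{12}$$

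Fix a small $\alpha>0$ and put $\tau=\lceil\alpha^{-2}\rceil$. Fix a local $g$ and a time $t_1$, and take $f$ and $h$ from Lemma 5. The backward equation shows that along any path,
$$g(X_{t_1})-f(0,X_0)=\sum_{\text{flips}}h_i-\int_0^{t_1}\sum_ie^{\theta\delta_i}h_i\,dt.\tag{13}$$
By McDiarmid's inequality and $\ell=o(n)$, all $N$ initial values $f(0,\xi_j(0))$ are within $o(n)$ of $\mathbb E_Q\,g(X_{t_1})$ with high probability.

Tile $[\ell/n,t_1]$ by windows of length $\tau\ell/n$, leaving a shorter remainder. For a window starting at $t_0$, let $\varepsilon$ be $\mathcal E(t_0-\ell/n)$ rounded up to a positive multiple of $\alpha$. Call the window *bad* if $\varepsilon\le\varepsilon_0$ and the conclusion of Proposition 6 fails. Only finitely many values of $\varepsilon$ are involved, so each window is bad with probability $o(1)$, uniformly.

On any stretch of time, the contribution to (13) is at most $C\ell\sum(1+Y_k)$ in absolute value, where the sum runs over the intervals that meet the stretch. The contribution to $-\ln w^{\theta\delta}$ has the same upper bound. By the Cauchy–Schwarz inequality, the bad windows and the uncovered ends contribute $o(n)$ in expectation.

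Summing (5) over the other windows, we find that with high probability, if $\mathcal E(t_1)\le\varepsilon_0-\alpha$, then
$$\frac1n\max_j\big|g(\xi_j(t_1))-\mathbb E_Q\,g(X_{t_1})\big|\le C\int_0^{t_1}\mathcal E(s)\,ds+C\alpha.\tag{14}$$

Apply this to $g=\sum_iF(\delta_i)$, where $F$ ranges over a finite $\alpha$-net of the 1-Lipschitz functions on $[-D,D]$ that vanish at zero. These functions $g$ share one locality constant. Let $t_1$ range over the multiples of $\alpha$, and interpolate using (12) and Lemma 5(i). With high probability, at every grid point $t_1$ with $\mathcal E(t_1)\le\varepsilon_0-\alpha$,
$$\mathcal E\big(\min\{t_1+\alpha,T\}\big)\le C\int_0^{t_1}\mathcal E(s)\,ds+C\alpha .$$
Also $\mathcal E(0)\le C\alpha$ by McDiarmid's inequality. Induction along the grid gives $\mathcal E(T)\le C\alpha e^{CT}$. For small $\alpha$, this bound maintains the condition $\mathcal E\le\varepsilon_0-\alpha$ at every step. Since $\alpha$ is arbitrary, $\mathcal E(T)\to0$ in probability. Now (14) and (12) prove (a).

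Summing (6) in the same way gives, with high probability,
$$\min_j\ln w^{\theta\delta}(X^j)\ge-Cn\,(\mathcal E(T)+2\alpha)^{1/4}-o(n),$$
where the weights are taken over $[0,T]$. So there are $\eta_n\to0$ such that all final weights exceed $e^{-\eta_nn}$, except with probability $\eta_n$. By Lemma 1,
$$\Pr\{X^j\in\mathcal A\text{ for some }j\}\le\eta_n+e^{\eta_nn}\,\mathbb E\sum_jw^{\theta\delta}(X^j)\mathbf 1_{\mathcal A}(X^j)=\eta_n+Ne^{\eta_nn}Q(\mathcal A).$$
Since $N=e^{o(n)}$, this proves (b). ∎

## 6 Consequences

### 6.1 Prescribed schedules

Equation (3) converts an SA schedule into an SSMC schedule. It can also be solved in the other direction.

**Corollary 13.** *Let $W$ and $N$ be as in Theorem 3, and let $\sigma(t)=\gamma(t)\,n/\ln N$ for a fixed continuous $\gamma>0$. The equation $G_{\bar\mu_t}(\theta(t))=\gamma(t)$ determines a unique SA schedule, which exists for as long as it stays bounded. Conclusions (a) and (b) hold on every fixed interval $[0,T]$ on which this schedule is bounded uniformly in $n$. This includes some interval of positive length.*

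*Proof.* If the law of $X_t$ has full support, then $G_{\bar\mu_t}$ increases strictly from $0$ to $\infty$. So $\theta(t)$ is a smooth function of $\gamma(t)$ and that law. The forward equation becomes an ordinary differential equation that is locally Lipschitz in the law. It has a unique solution, which retains full support while $\theta$ is bounded.

Suppose $\theta\le\theta_+$. The inequality $G_\mu(\theta)\le D^2\theta^3e^{D\theta}/6$ bounds $\theta$ below. Lemma 5(i), whose proof uses only the upper bound on $\theta$, shows that $G_{\bar\mu_t}(\theta)$ is Lipschitz in $t$ and has $\theta$-derivative at least $c$. The schedules are therefore equicontinuous, and Theorem 3 applies.

Finally, nondegeneracy gives $\theta(0)\le C$. By the equicontinuity just shown, the time needed to reach $C+1$ is bounded below. ∎

For example, let $W$ be the Hamming weight and hold $\theta$ constant. The density of ones relaxes to $1/(1+e^{2\theta})$, and the matching value of $\sigma\ln N/n$ tends to
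$$\frac{\sinh\theta-\theta}{\cosh\theta}.$$

### 6.2 Independent sets

On a graph with edge set $E$, let $W(x)=-\sum_ix_i+\sum_{ij\in E}x_ix_j$. Then $-\min W$ is the independence number. For a random $k$-regular graph it is $(2+o_k(1))\,n\ln k/k$ [18]. Rahman and Virág proved that an independent set of the $k$-regular tree that is a factor of i.i.d. labels has density at most $(1+o_k(1))\ln k/k$ [19].

**Corollary 14.** *Fix $\zeta>0$ and a sufficiently large $k$. Run SSMC on a random $k$-regular graph under the hypotheses of Theorem 3. With high probability, no walker ever attains $-W>(1+\zeta)\,n\ln k/k$.*

*Proof.* The objective is local and nondegenerate, so by Theorem 3(a) it suffices to bound $-\mathbb E_QW(X_{t_n})/n$ for arbitrary times $t_n\le T$. The graphs converge locally to the tree. Pass to a subsequence with $t_n\to t$ and $\theta_n\to\theta$ uniformly.

Construct SA from independent Poisson clocks at the vertices. Up to an arbitrarily small probability, the state of a vertex is determined by the randomness within a bounded distance. So $-\mathbb E_QW/n$ converges to the corresponding density for SA on the tree, which is a factor of i.i.d. labels.

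From each fully occupied edge, delete the endpoint with the smaller auxiliary random label. This leaves an independent set of at least that density, and the bound of [19] applies. ∎

### 6.3 Quantum annealing

**Corollary 15.** *Assume the hypotheses of Theorem 3, and let $\psi\ge0$ be the ground state of $H(t)$. Under either of the distributions proportional to $\psi$ and $\psi^2$, the mean of $W$ is at most $\min W+O(\ln N)$. With high probability, every SSMC walker has $W\ge\min W+cn$ throughout the run.*

*Proof.* A trial state at a minimizer shows that the ground energy is at most $\sigma\min W+n$. The mean of $\sigma W$ under $\psi$ equals the ground energy, because the columns of $L$ sum to zero. Its mean under $\psi^2$ is at most the ground energy, because $L\ge0$. Since $n/\sigma=O(\ln N)$, the first claim follows.

By Lemma 5(i), on average at least $cn$ bits of $X_t$ have gain at least $c$. A constant fraction of any set of bits share no term of $W$, and their gains add. Hence $\mathbb E_QW(X_t)\ge\min W+cn$, and Theorem 3(a) applies. ∎

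The obstruction in [2] comes from a difference between $\psi$ and $\psi^2$. Here both distributions are nearly optimal and the population follows neither. This happens for every nondegenerate local objective.

## 7 Beyond positive temperature

The condition $\ln N=o(n)$ cannot be relaxed in Theorem 3(a). With $e^{\alpha n}$ walkers, the initial population already contains configurations of atypical Hamming weight.

The other restrictions leave room for SSMC to differ from SA. We have not treated runs of polynomially many sweeps, selection strong enough to drive the temperature in (3) to zero, or objectives of unbounded degree. The theorem also does not resolve energy differences of size $o(n)$, or events whose probability under SA is $e^{-o(n)}$. It therefore says nothing about the thin barriers discussed at the end of [1]. It would be interesting to know whether SSMC has a macroscopic advantage over SA on a natural local objective in any of these regimes.

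## A Additional material

*Proof of Lemma 5.* (i) Since $\delta_i(x^i)=-\delta_i(x)$, the measure $\bar\mu_0$ is symmetric. Nondegeneracy and $|\delta_i|\le D$ give the mass bound at time zero. Each $\delta_i$ depends on boundedly many bits. Whatever the initial state, none of them flips before time $T$ with probability at least $c$. Hence $\bar\mu_t\ge c\bar\mu_0$. Each $\delta_i$ changes at a bounded rate, which gives the Lipschitz bound.

(ii) Write $\nabla_if(x)=f(x^i)-f(x)$, $c_k=e^{\theta\delta_k}$, and $\mathcal L=\sum_kc_k\nabla_k$. Then $(\partial_t+\mathcal L)f=0$, and so
$$(\partial_t+\mathcal L)\nabla_if(x)=-\sum_k\nabla_ic_k(x)\,(\nabla_kf)(x^i).\tag{15}$$
Applying $\nabla_j$ and taking supremum norms,
$$\|(\partial_t+\mathcal L)\nabla_j\nabla_if\|\le\sum_k\Big(\|\nabla_jc_k\|\|\nabla_k\nabla_if\|+\|\nabla_ic_k\|\|\nabla_j\nabla_kf\|+\|\nabla_j\nabla_ic_k\|\|\nabla_kf\|\Big).$$
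Put $a_1=\max_i\|\nabla_if\|$ and $a_2=\max_j\sum_i\|\nabla_j\nabla_if\|$. Both are at most $C$ at time $t_1$, because $g$ is local. Each $c_k$ depends on boundedly many bits, and each bit affects boundedly many $c_k$. Since the Markov evolution contracts the supremum norm, Duhamel's formula gives
$$(a_1+a_2)(t)\le C+C\int_t^{t_1}(a_1+a_2).$$
Gronwall's inequality bounds $a_1$ and $a_2$. Then (15) gives $\|\partial_t\nabla_if\|\le C(a_1+a_2)\le C$. ∎
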